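# Descent Aggregation for Adaptive Linear Quadratic Control Beyond Closed-Loop Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-biased estimation is one of the oldest ways to make an adaptive controller explore. For Linear Quadratic (LQ) systems, its guarantees rest on the global minimization of a nonconvex criterion, and the known regret bound also needs a confidence-set constraint. Mete, Singh and Kumar (2022) left open whether this constraint can be dropped. We remove both requirements. Treating closed-loop identification as a lower-level problem with many solutions, we adapt the descent aggregation of Liu et al. (2020) into Self-tuning Descent Aggregation (SDA), which takes one gradient step per update. For any compact set of stabilizable and detectable models, SDA has regret $O(\sqrt T\log^{3/2}T)$, apart from a degenerate case in which the zero input is optimal. It needs no stabilizing gain, warm-up phase or input noise. The same proof recipe gives this rate for the original cost-biased estimator, which settles the open problem. It also shows that second-order stationary points can replace global minimizers.

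## 1 Introduction

Adaptive LQ control concerns the plant
$$x_{t+1}=\theta_*z_t+w_{t+1},\qquad z_t=(x_t;u_t)\in\mathbb R^{d},\qquad x_0=0,\tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, $d=n+m$, and unknown $\theta_*=[A_*\ B_*]$. The cost matrices $Q\succeq0$ and $R\succ0$ are known. Let $J(\theta)$ be the optimal average cost of a model $\theta$. Performance is measured by
$$\mathrm{Reg}(T)=\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t-J(\theta_*)\big).$$

Data generated by a fixed feedback $u=Kx$ identify only the closed loop. Every model in the affine space $\mathcal S(K)=\{[A\ B]:A+BK=A_*+B_*K\}$ fits them equally well. An optimistic learner therefore faces the bi-level problem
$$\min_\theta J(\theta)\quad\text{s.t.}\quad\theta\in\mathcal S(K).\tag{2}$$
Its Upper Level (UL) is the control cost. Its Lower Level (LL) is identification, and the LL solution set is never a singleton. If $\theta$ solves (2) and $K$ is optimal for $\theta$, then the true cost of $K$ is $J(\theta)\le J(\theta_*)$, so $K$ is optimal for the plant. The difficulty is that $J$ is nonconvex.

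**Table 1.** Guarantees for optimistic adaptive LQ control.

| Method | Computation | Extra requirement | Regret |
|---|---|---|---|
| Cost bias [7] | global minimization | | $o(T)$ |
| Augmented cost bias [18] | global minimization | confidence set, contractive closed loops | $\tilde O(\sqrt T)$ |
| Modified control problems [3, 4, 9] | semidefinite program or Riccati equations | accurate initial model | $\tilde O(\sqrt T)$ |
| Cost bias (Theorem 3) | global minimization | | $\tilde O(\sqrt T)$ |
| SDA (Theorem 2) | least squares, then one gradient step per update | $QA_*\ne0$ | $\tilde O(\sqrt T)$ |

### 1.1 Related Work

Borkar and Varaiya [5] showed that maximum likelihood can settle on a wrong model that explains the closed loop. Kumar and Becker [14] corrected this by biasing the likelihood towards models of low optimal cost. Campi and Kumar [7] proved that this method, also called reward-biased estimation, is asymptotically optimal for LQ systems.

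Abbasi-Yadkori and Szepesvári [2] obtained $\tilde O(\sqrt T)$ regret by minimizing $J$ over a confidence set. Mete, Singh and Kumar [18] obtained the same order for the cost-biased criterion restricted to that set. In their Sections 2 and 6 they pose the unrestricted case as an open problem. Biased likelihoods also have regret bounds in episodic reinforcement learning [16]. All these analyses assume global optimization. Gradient implementations perform well in experiments [17], but we know of no regret bound for one in LQ control.

Other controllers reach $\tilde O(\sqrt T)$ efficiently. Some replace the optimistic problem by a tractable one and start from an accurate model [3, 4, 9]. Others use input noise [23] or Thompson sampling [13]. The order $\sqrt T$ cannot be improved in general [23].

In bi-level programming, Liu et al. [15], building on Sabach and Shtern [22], handled non-singleton LL solution sets by mixing the UL gradient into the LL iteration with a vanishing weight. They reduced convergence to one LL property and one UL property. We borrow both ideas. Their analysis needs a strongly convex UL objective, whereas ours exploits the negative curvature of $J$.

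### 1.2 Our Contributions

- We introduce SDA and prove regret $O(\sqrt T\log^{3/2}T)$. To our knowledge, this is the first regret bound for cost-biased LQ control computed by gradient steps.
- We give a general recipe that derives stability and regret from two properties of the estimates. The estimates need not lie in a confidence set, and they need not be optimistic.
- We settle the open problem of [18] under its own hypotheses. We also show that second-order stationary points of the unmodified criterion achieve the same rate as global minimizers.

## 2 Certainty-Equivalent Methods for Adaptive LQ Control

### 2.1 Solution Strategies with Least Squares

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $V\succ0$, put $\|D\|_V^2=\operatorname{tr}(DVD^\top)$ for $D\in\mathbb R^{n\times d}$ and $\|z\|_V^2=z^\top Vz$ for $z\in\mathbb R^d$. The filtration $\mathcal F_t$ contains the states and the controller's choices up to time $t$. The following assumption holds throughout.

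**Assumption 1.** $\mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]=I$, and $\mathbb E[e^{y^\top w_{t+1}}\mid\mathcal F_t]\le e^{\varsigma^2\|y\|^2/2}$ for all $y$.

Call $\theta=[A\ B]$ *admissible* if $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. We recall standard Riccati theory. Admissible models form an open set. Each has an optimal gain $K=K(\theta)$ and a matrix $P=P(\theta)\succeq0$ such that, with $M=[I;K]$, the closed loop $\Phi=\theta M$ is stable and
$$P=Q+K^\top RK+\Phi^\top P\Phi,\qquad RK+B^\top P\Phi=0.\tag{3}$$
The value $J(\theta)=\operatorname{tr}P$ is the least average cost of a stabilizing gain. By the implicit function theorem, $P$ and $K$ are smooth in $\theta$. Differentiating the first identity in (3) and using the second gives
$$\nabla J(\theta)=2P\Phi\Sigma M^\top,\qquad \Sigma=\sum_{i\ge0}\Phi^i(\Phi^i)^\top\succeq I.\tag{4}$$

For a fixed $\lambda>0$, define
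$$L_t(\theta)=\frac\lambda2\|\theta\|^2+\frac12\sum_{i<t}\|x_{i+1}-\theta z_i\|^2,\qquad V_t=\lambda I+\sum_{i<t}z_iz_i^\top.$$
A certainty-equivalent controller applies $u_t=K(\theta_t)x_t$. Least squares chooses $\theta_t$ by minimizing $L_t$. The cost-biased method instead minimizes, for a weight $a_t>0$,
$$L_t(\theta)+a_tJ(\theta).\tag{5}$$

### 2.2 Two Obstacles and a Counter-Example

Least squares can fail, and so can plain gradient descent on (5).

**Example 1.** Let $n=m=1$, $Q=R=1$ and $\theta_*=[\frac12\ \ 1]$, with independent standard normal noise. Restrict models to $[-\frac34,\frac34]\times[-2,2]$.

While all past inputs vanish, $L_t$ depends on $B$ only through $\lambda B^2/2$. Least squares then returns $B=0$, whose optimal gain is zero. The input therefore vanishes forever, and the average cost is $4/3$. Since $J(\theta_*)=(1+\sqrt{65})/8<4/3$, the regret is linear.

The function $J$ is even in $B$, so gradient descent on (5) started at $B=0$ stays there too. However, the Riccati equation gives
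$$J(A,B)=\frac1{1-A^2}-\frac{A^2B^2}{(1-A^2)^3}+O(B^4).$$
For $A\neq0$ and large $a_t$, the criterion (5) has negative curvature in the unexplored direction.

**Remark 1.** By (4), $\nabla J(\theta)$ is orthogonal to every direction $D$ with $DM=0$. These are exactly the directions that the current feedback does not excite. Exploration must therefore come from second-order behavior, and Lemma 3 shows that the curvature in Example 1 is a general phenomenon.

## 3 Self-tuning Descent Aggregation

### 3.1 Optimistic Control Framework

**Definition 1.** A set $\Omega\ni\theta_*$ of admissible models is *$h$-regular* if $\theta$, $P(\theta)$ and $K(\theta)$ are bounded on $\Omega$, and $\sup_\Omega\|\Phi(\theta)^h\|_2\le\rho$ for some $\rho\in(0,1)$.

Every compact admissible set containing $\theta_*$ is $h$-regular for some integer $h$. The definition concerns each model under its own gain. It does not require $K(\theta)$ to stabilize the plant.

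Fix $\mu>0$. We allow either of the weight sequences
$$a_t=\mu\sqrt T\quad\text{(known horizon)},\qquad a_t=\mu\,2^{\lceil\log_4(t+1)\rceil}\quad\text{(anytime)}.\tag{6}$$
Divide time into *blocks* $[jh,(j+1)h)$. Time $0$ is a *refresh*. A later block start $t$ is a refresh if $\det V_t>2\det V_\tau$ or $a_t\ne a_\tau$, where $\tau$ is the previous refresh. The determinant test is from [2]. The interval from one refresh to the next is an *epoch*.

A *scheme* chooses models $\theta_t\in\Omega$ that are constant on blocks and applies $u_t=K(\theta_t)x_t$. Within an epoch, its choices use only the information available at the refresh.

### 3.2 The Aggregated Estimation Module

Let $\Theta\ni\theta_*$ be a known compact set of admissible models. Choose $r\in(0,1]$ so that its closed $r$-neighborhood $\Theta_r$ is admissible, and choose $h$ so that $\Omega=\Theta_r$ is $h$-regular. Let $G_i\ge1$ bound the $i$-th derivative of $J$ on $\Theta_r$, for $i=1,2,3$. Set
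$$\kappa=\max\{G_1/r^2,\ G_3\},\qquad s=1/(G_2+2\kappa r).$$

At a refresh $\tau$, put $V=V_\tau$ and $a=a_\tau$, and compute $\hat\theta\in\arg\min_\Theta L_\tau$. For a correction $D$ to $\hat\theta$, the UL and LL objectives are
$$F(D)=J(\hat\theta+D)+\frac\kappa3\|D\|^3,\qquad f(D)=\frac{\|D\|_V^2}{2(\tau+1)}.$$
When the constraint on $\hat\theta$ is inactive, $f$ is the excess least-squares loss divided by $\tau+1$. The cubic term, as in [19], keeps the correction bounded.

Let $\alpha=a/(a+\tau+1)$ and $H=I/s+V/a$. SDA aggregates the two descent directions:
$$\begin{aligned}D_{k+1}&=D_k-\big(\alpha\nabla F(D_k)+(1-\alpha)\nabla f(D_k)\big)(\alpha H)^{-1}\\&=\big(D_k-s\nabla F(D_k)\big)(I+sV/a)^{-1}.\end{aligned}\tag{7}$$
It starts from $D_0=\sigma\,\Xi H^{-1/2}$. Here $\Xi$ is drawn independently and uniformly from the unit ball of $\mathbb R^{n\times d}$, and $\sigma=r(1+a)^{-\nu}$ for any fixed $\nu>0$. In block $k=0,1,\dots$ of the epoch, SDA uses the model $\theta_t=\hat\theta+D_k$.

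**Remark 2.** With anytime weights, $\alpha$ vanishes like $\tau^{-1/2}$. The random start only breaks the symmetry seen in Example 1, and it may decay at any polynomial rate. By (4), an update needs one Riccati and one Lyapunov equation. The least-squares problem is solved only at refreshes, and it is convex if $\Theta$ is convex. A general $\Theta$ can be enlarged to a finite union of admissible balls, with one convex problem per ball.

## 4 Theoretical Investigations

Section 4.1 reduces regret to two properties. Section 4.2 verifies them for SDA, and Section 4.3 verifies them for the classical estimator. All proofs are in the Appendix.

Fix $T\ge1$ and $\delta\in(0,1)$, and put $\ell=\log(eT/\delta)$. Positive constants $C,c$ may depend on $Q,R,\theta_*,\varsigma$, the model set and the design parameters. They never depend on $T$, $\delta$, time or the sample path.

### 4.1 A General Regret Recipe

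Put $\Delta_t=\theta_*-\theta_t$ and $\beta_t=\|\nabla L_t(\theta_*)\|^2_{V_t^{-1}}$. Let $\bar V_t,\bar a_t,\bar\beta_t$ denote values at the last refresh at or before $t$. Within one epoch we simply write $V,a,\beta$. The number
$$\omega_t=\|\bar V_t^{-1/2}M(\theta_t)\|_2$$
measures how informative the current gain is.

A *slack* is any random sequence $\eta_t\in[0,1]$ with $\|P(\theta_t)-P(\theta_{t-1})\|\le C\eta_t$ for $t\ge1$. Given a slack, define
$$\varepsilon_t=\bar\beta_t/\bar a_t+\min\{1,\bar a_t\omega_t^2\}+\eta_t.$$
The recipe consists of two properties.

1. **LL identification property:** $\|\Delta_t\|_{\bar V_t}^2\le C\bar a_t\varepsilon_t$.
2. **UL optimism property:** $J(\theta_t)-J(\theta_*)\le C\varepsilon_t$.

Both allow a poor estimate whenever its gain is informative. In particular, the first allows $\|\Delta_t\|^2_{\bar V_t}$ to be of order $\sqrt T$, whereas a confidence set allows only order $\log T$.

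**Theorem 1.** *For every scheme on an $h$-regular set, the following implication holds with probability at least $1-\delta$. If both properties hold for all $t<T$, then at most $C\ell$ epochs start before $T$, and*
$$\mathrm{Reg}(T)\le C\Big(\ell^{3/2}\sqrt T+\ell^2+\ell\sum_{t<T}\eta_t\Big).$$

Two elementary inequalities help to verify the properties.

**Lemma 1.** *Let $t$ lie in the epoch starting at $\tau$. For every $\theta$, every $D$ with $\|D\|\le C$, and every $\zeta\in(0,1]$,*
$$L_\tau(\theta)-L_\tau(\theta_*)\ge\tfrac14\|\theta-\theta_*\|_V^2-\beta,\tag{8}$$
$$\|DM(\theta_t)\|\le\zeta\|D\|_V^2/a+C\zeta^{-1}\min\{1,a\omega_t^2\}.\tag{9}$$

### 4.2 Regret Properties of SDA

**Assumption 2.** $\Theta\ni\theta_*$ is compact and admissible, and $QA_*\ne0$.

This assumption holds throughout the subsection. In the excluded case $QA_*=0$, the zero input is optimal.

Let $g(D)=F(D)+\|D\|_V^2/(2a)$, so that (7) reads $D_{k+1}=D_k-\nabla g(D_k)H^{-1}$. We regard $D_k$ as defined for all $k$, even after the epoch ends, and put $\xi_k=\|D_k-D_{k-1}\|$.

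**Lemma 2.** *The iterates satisfy $\|D_k\|\le r$, $\|D_k\|_H\le C$, $\sum_{k\ge1}\xi_k^2\le C$, and*
$$g(D_0)\le g(0)+C\sigma,\qquad g(D_{k+1})\le g(D_k)-\tfrac12\|D_{k+1}-D_k\|_H^2.\tag{10}$$
*If $t$ lies in block $k\ge1$ of the epoch, then*
$$\|D_k\|^3+\|D_k\|_V^2/a\le C\big(\min\{1,a\omega_t^2\}+\xi_k\big).\tag{11}$$

This will give the LL property. For the UL property we examine $J$ along directions that the closed loop hides. These directions were studied by Polderman [21] and underlie the lower bound in [23].

**Lemma 3.** *There are constants $c_*>0$ and $\gamma\in(0,1]$ with the following property. Let $\theta\in\Theta_r$ and $M=M(\theta)$, and let $v\in\mathbb R^d$ be a unit vector. If $\|(\theta_*-\theta)M\|\le c_*$ and $\|M^\top v\|\le c_*$, then some unit vector $p\in\mathbb R^n$ satisfies*
$$\nabla^2J(\theta)[pv^\top,pv^\top]\le-3\gamma.$$

Optimism can therefore fail only where the cost curvature outweighs the data.

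**Proposition 1.** *Suppose $\theta_t\in\Theta_r$ and the LL property holds at $t$. Then either the UL property holds at $t$, or some $U$ with $\|U\|=1$ satisfies*
$$\nabla^2J(\theta_t)[U,U]\le-3\gamma,\qquad\|U\|_V^2\le\gamma a.\tag{12}$$

Call an epoch a *saddle epoch* if some $U$ with $\|U\|=1$ satisfies $\nabla^2J(\hat\theta)[U,U]\le-2\gamma$ and $\|U\|_V^2\le\gamma a$. This is determined before $\Xi$ is drawn. In such an epoch, the iteration soon leaves a fixed neighborhood of $\hat\theta$ and never returns.

**Proposition 2.** *There are constants $\sigma_0,c_1,\gamma_1>0$ such that, in a saddle epoch with $\sigma\le\sigma_0$ and for every integer $k_0\ge1$,*
$$\Pr_\Xi\big(\|D_k\|\ge c_1\text{ for all }k>k_0\big)\ge1-C(1+\gamma_1)^{-k_0}/\sigma.$$

By (11), such an iterate is either still moving or has an informative gain. This yields the main result.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, SDA refreshes at most $C\ell$ times before $T$ and satisfies*
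$$\mathrm{Reg}(T)\le C\big(\ell^{3/2}\sqrt T+\ell^3\big).$$
*With anytime weights, almost surely $\mathrm{Reg}(T)\le C\sqrt T\log^{3/2}T$ for all large $T$.*

### 4.3 Improving Existing Cost-Biased Theories

We now return to the criterion (5), with no cubic term and no confidence set. A model is chosen at each refresh and kept for the whole epoch.

**Theorem 3.** *In each of the following cases, $\mathrm{Reg}(T)\le C(\ell^{3/2}\sqrt T+\ell^2)$ with probability at least $1-\delta$.*

*(a) The set $\Omega$ is $h$-regular, and every chosen model minimizes (5) over $\Omega$.*

*(b) Assumption 2 holds and $\Omega=\Theta_r$ is $h$-regular. Every chosen model either minimizes (5) over $\Omega$, or is any point of $\Omega$ where (5) has zero gradient and positive semidefinite Hessian.*

**Remark 3.** Part (a) answers the question of [18]. Their Assumptions 1 and 3, with their Eq. (10), say that the model set is $1$-regular. Their coordinatewise sub-Gaussian noise satisfies Assumption 1 by Hölder's inequality. With $h=1$ and $a_t=\mu\sqrt T$, the scheme in (a) is their unaugmented algorithm. Part (a) does not need $QA_*\ne0$. Part (b) covers every local minimizer in the interior of $\Omega$.

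## 5 Conclusions

We viewed adaptive LQ control as an optimistic bi-level problem whose lower level has many solutions. Aggregated descent is enough to explore, because the optimal cost curves downwards along poorly excited directions. The same recipe shows that the classical cost-biased estimator has the optimal regret order, up to logarithms, without a confidence set.

Our results are theoretical, and the constants are not optimized. They may be exponential in the dimension, as is unavoidable in black-box control [8]. Controllers that are given a stabilizing gain have better known constants and logarithmic factors [23].

# Appendix

Appendices A, B and C prove the results of Sections 4.1, 4.2 and 4.3, respectively.

## A Proofs of Section 4.1

### A.1 Proof of Theorem 1

The decomposition in Step 4 follows [2]. The idea of counting large prediction errors by the dimension also comes from [2, 7]. Step 2 puts it in a form whose bound on $\|x_t\|^2$ is linear in $\|\Delta_t\|^2_{\bar V_t}$, which we need because this error can be of order $\sqrt T$.

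Write $P_t=P(\theta_t)$, $\Phi_t=\Phi(\theta_t)$ and $e_t=\|\Delta_tz_t\|$. Sums run over $t<T$ unless stated otherwise. We have $\|z_t\|\le C\|x_t\|$ and
$$x_{t+1}=\Phi_tx_t+\Delta_tz_t+w_{t+1}.\tag{13}$$

**Step 1: Concentration.** Each of the following five bounds fails with probability at most $\delta/5$.

(E1) $\max_{t\le T}\|w_t\|\le C\sqrt\ell$. This is a sub-Gaussian union bound.

(E2) $\beta_t\le C(\ell+\log\det(V_t/\lambda))$ for all $t$. Theorem 1 of [1] states that, for each coordinate $j$, with probability at least $1-\delta'$ and for all $t$,
$$\Big\|\sum_{i<t}w_{i+1,j}z_i\Big\|^2_{V_t^{-1}}\le2\varsigma^2\log\big(\det(V_t/\lambda)^{1/2}/\delta'\big).$$
Apply this to the rows of $\nabla L_t(\theta_*)=\lambda\theta_*-\sum_{i<t}w_{i+1}z_i^\top$.

(E3) $\sum2w_{t+1}^\top P_t\theta_*z_t\le CT^{-1/2}\sum\|x_t\|^2+C\ell\sqrt T$. This is Markov's inequality for the sub-Gaussian exponential supermartingale with parameter $T^{-1/2}$.

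(E4) $\sum(w_{t+1}^\top P_tw_{t+1}-\operatorname{tr}P_t)\le C\ell\sqrt T$. The terms are martingale differences with uniformly bounded conditional sub-exponential parameters. Bernstein's inequality [20, Theorem 2.19] bounds their sum by $C(\sqrt{T\ell}+\ell)$.

(E5) With $\sum'$ omitting refresh times,
$${\sum}'\min\{1,\omega_t^2\}\le C\sum\min\{1,\|z_t\|_{\bar V_t^{-1}}^2\}+C\ell.$$

To prove (E5), note that the event that $t$ is not a refresh lies in $\mathcal F_{t-1}$. On this event, $\theta_t$ and $\bar V_t$ are also determined by $\mathcal F_{t-1}$. If $y$ is a top right singular vector of $\bar V_t^{-1/2}M(\theta_t)$, then $\|z_t\|_{\bar V_t^{-1}}\ge\omega_t|y^\top x_t|$.

Given $\mathcal F_{t-1}$, the second moment of $y^\top x_t$ is at least $1$, and its fourth moment is at most $C$ times the square of the second. By the Paley–Zygmund inequality, $|y^\top x_t|^2\ge1/2$ with conditional probability at least $c$.

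Let $Y_t=\min\{1,\|z_t\|^2_{\bar V_t^{-1}}\}$ off refreshes, and $Y_t=0$ at refreshes. Off refreshes we have shown $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge c\min\{1,\omega_t^2\}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{1\le i\le t}(\frac12\mathbb E[Y_i\mid\mathcal F_{i-1}]-Y_i)$ is a supermartingale. Markov's inequality gives (E5).

From now on, assume (E1)–(E5) and both properties.

**Step 2: The state bound.** Let $X=\max_{t\le T}\|x_t\|$ and $b=\sqrt T+\ell+\log(1+X)$. For $t\le T$,
$$\log\det(V_t/\lambda)\le C(\ell+\log(1+X)).\tag{14}$$
Thus (E2) and the LL property give $\|\Delta_t\|^2_{\bar V_t}\le Cb$. Let $t'$ be the start of the block containing $t$. Since $V_{t'}\succeq\bar V_t$ and $\det V_{t'}\le2\det\bar V_t$, we have $V_{t'}\preceq2\bar V_t$. As $\Delta_t$ is bounded,
$$\|\Delta_t\|^2_{bI+V_{t'}}\le Cb.\tag{15}$$

For a constant $\zeta>0$ chosen below, call a block *bad* if it contains some $t<T$ with $e_t>\zeta X$, and *good* otherwise.

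Suppose first that at most $d$ blocks are bad. By (13), a complete good block takes a state $x$ to one of norm at most $\rho\|x\|+C(\zeta X+\sqrt\ell)$. Any stretch of at most $h$ steps takes it to one of norm at most $C(\|x\|+\sqrt\ell)$. Every $t\le T$ is reached from $x_0=0$ through at most $d+1$ runs of good blocks, $d$ bad blocks and one partial block. Hence $X\le C_1(\zeta X+\sqrt\ell)$, with $C_1$ independent of $\zeta$. Fixing $\zeta=1/(2C_1)$ gives $X^2\le C\ell$.

Otherwise, choose times $t_1<\dots<t_{d+1}$ in distinct blocks with $e_{t_i}>\zeta X$. Put $W_i=bI+\sum_{j<i}z_{t_j}z_{t_j}^\top$. Then $W_i\preceq bI+V_{t_i'}$, so (15) gives $\zeta^2X^2\le Cb\|z_{t_i}\|^2_{W_i^{-1}}$. By the matrix determinant lemma,
$$(1+cX^2/b)^{d+1}\le\prod_{i=1}^{d+1}\big(1+\|z_{t_i}\|_{W_i^{-1}}^2\big)=\det(W_{d+2}/b)\le(1+CX^2/b)^d.$$
Comparing degrees gives $X^2\le Cb$.

In both cases $X^2\le Cb$. Absorbing $\log(1+X)$ gives $X^2\le C(\sqrt T+\ell)$. Let $N$ be the number of epochs starting before $T$. By (14), (E2) and (6),
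$$N\le C\ell,\qquad\bar\beta_t\le C\ell,\qquad\|\Delta_t\|^2_{\bar V_t}\le C(\sqrt T+\ell).$$

**Step 3: Summing the errors.** Call $t<T$ *ordinary* if $\det V_{t+1}\le2\det\bar V_t$. Every other time lies in the last block of its epoch, so there are at most $hN$ of them. The ordinary times of an epoch form an interval $[\tau,\tau')$, and
$$\sum_{\tau\le t<\tau'}\|z_t\|^2_{V_\tau^{-1}}=\operatorname{tr}(V_\tau^{-1}V_{\tau'})-d\le\det(V_\tau^{-1}V_{\tau'})-1\le1.\tag{16}$$
With (E5), this gives $\sum\min\{1,\omega_t^2\}\le C\ell$. Since $c\sqrt{t+1}\le\bar a_t\le C\sqrt T$,
$$\sum\varepsilon_t\le C\ell\sqrt T+\sum\eta_t.\tag{17}$$

Use $e_t\le\|\Delta_t\|_{\bar V_t}\|z_t\|_{\bar V_t^{-1}}$ at ordinary times and $e_t\le CX$ at the others. Then (16) gives
$$\sum e_t^2\le C\ell(\sqrt T+\ell).\tag{18}$$
The Cauchy–Schwarz inequality and the LL property similarly give
$$\sum e_t\le C\Big(N\sqrt T\sum\varepsilon_t\Big)^{1/2}+CNX\le C\Big(\ell\sqrt T+\ell^{3/2}+\sum\eta_t\Big).\tag{19}$$

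**Step 4: The regret.** By (3) and (1),
$$\begin{aligned}x_t^\top Qx_t+u_t^\top Ru_t-J(\theta_t)={}&x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}\\&+2w_{t+1}^\top P_t\theta_*z_t+w_{t+1}^\top P_tw_{t+1}-\operatorname{tr}P_t\\&+(\Delta_tz_t)^\top P_t(\theta_*+\theta_t)z_t.\end{aligned}$$
Sum over $t$, and apply the slack condition, the UL property, (E3) and (E4):
$$\mathrm{Reg}(T)\le C\sum\big(\varepsilon_t+(\eta_t+T^{-1/2})\|x_t\|^2+e_t\|x_t\|\big)+C\ell\sqrt T.$$
Since $\Phi_t$ is constant on blocks, $\|\Phi_{t-1}\cdots\Phi_i\|_2\le C\rho^{(t-i)/h}$. Hence (13) gives $\|x_t\|\le C\sqrt\ell+\tilde e_t$, where $\tilde e_t=C\sum_{i<t}\rho^{(t-i)/h}e_i$. Young's convolution inequality gives $\sum\tilde e_t^2\le C\sum e_t^2$. Therefore
$$\mathrm{Reg}(T)\le C\Big(\sum\varepsilon_t+\ell\sum\eta_t+\sqrt\ell\sum e_t+\sum e_t^2+\ell\sqrt T\Big).$$
Substituting (17)–(19) completes the proof. ∎

### A.2 Proof of Lemma 1

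Put $y=\|\theta-\theta_*\|_V$. Since $L_\tau$ is quadratic,
$$L_\tau(\theta)-L_\tau(\theta_*)\ge\tfrac12y^2-\sqrt\beta\,y\ge\tfrac14y^2-\beta.$$
If $a\omega_t^2\le1$, then (9) follows from
$$\|DM(\theta_t)\|\le\|D\|_V\,\omega_t\le\zeta\|D\|_V^2/a+a\omega_t^2/(4\zeta).$$
Otherwise it follows from $\|DM(\theta_t)\|\le C$. ∎

## B Proofs of Section 4.2

### B.1 Proof of Lemma 2

Since $H\succeq I$, we have $\|D_0\|\le\|D_0\|_H\le\sigma\le r$. This gives the first bound in (10).

The function $y\mapsto y-s\kappa y^2$ is nonnegative and increasing on $[0,r]$, because $2s\kappa r\le1$. So for $\|D\|\le r$,
$$\|D-s\nabla F(D)\|\le r-s\kappa r^2+sG_1\le r.$$
Multiplication by $(I+sV/a)^{-1}$ does not increase norms. By induction, $\|D_k\|\le r$.

On this ball, $\nabla F$ is $(1/s)$-Lipschitz, so $|\nabla^2g[U,U]|\le\|U\|_H^2$. Taylor's formula gives the second bound in (10). Summing it and using $g\ge0$ gives $\sum\xi_k^2\le C$. Also $\|D_k\|_V^2/(2a)\le g(D_k)\le g(D_0)\le C$, so $\|D_k\|_H\le C$.

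For $k\ge1$, (7) gives
$$\nabla g(D_k)=\nabla F(D_k)-\nabla F(D_{k-1})-(D_k-D_{k-1})/s,$$
so $\|\nabla g(D_k)\|\le2\xi_k/s$. Take the inner product of $\nabla g(D_k)$ with $D_k$ and use (4):
$$\kappa\|D_k\|^3+\|D_k\|_V^2/a\le C\|D_kM(\theta_t)\|+C\xi_k.$$
Applying (9) with a small constant $\zeta$ proves (11). ∎

### B.2 Proof of Lemma 3

Write $\Delta=\theta_*-\theta$. We first bound $P\Phi$ from below. By (3),
$$A_*=\Phi+\Delta M+B_*R^{-1}B^\top P\Phi.$$
Since $Q\preceq P$, we have $\|Q\Phi\|^2\le C\operatorname{tr}(\Phi^\top P\Phi)\le C\|P\Phi\|$. Hence
$$\|QA_*\|\le C\|P\Phi\|^{1/2}+C\|\Delta M\|.$$
As $QA_*\ne0$, a small $c_*$ forces $\|P\Phi\|_2\ge c$. Choose a unit vector $p$ with $\|\Phi^\top Pp\|\ge c$.

Let $y\in\mathbb R^m$ be the last $m$ coordinates of $v$, and put $v_0=(-K^\top y;y)$. Then $M^\top v_0=0$ and $\|v-v_0\|=\|M^\top v\|\le c_*$. For $c_*\le1/2$ we get $\|v_0\|\ge1/2$, and so $\|y\|\ge c$.

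For small $\zeta$, consider the model $\theta_\zeta=\theta+\zeta pv_0^\top$. It satisfies $\theta_\zeta M=\Phi$, and its input matrix is $B_\zeta=B+\zeta py^\top$. Put
$$\Gamma=yp^\top P\Phi,\qquad S=R+B^\top PB,\qquad E=-\zeta S^{-1}\Gamma.$$
By (3), $RK+B_\zeta^\top P\Phi=\zeta\Gamma$.

The gain $K+E$ stabilizes $\theta_\zeta$, with closed loop $\Phi_\zeta=\Phi+B_\zeta E$. Let $P_\zeta$ be its cost matrix. Subtracting the Lyapunov equations for $P_\zeta$ and $P$ gives the usual cost-difference identity [10, 11]:
$$\begin{aligned}(P_\zeta-P)-\Phi_\zeta^\top(P_\zeta-P)\Phi_\zeta&=\zeta(E^\top\Gamma+\Gamma^\top E)+E^\top(R+B_\zeta^\top PB_\zeta)E\\&=-\zeta^2\Gamma^\top S^{-1}\Gamma+O(|\zeta|^3).\end{aligned}$$
Therefore
$$J(\theta_\zeta)\le\operatorname{tr}P_\zeta=J(\theta)-\zeta^2\operatorname{tr}(\Sigma\Gamma^\top S^{-1}\Gamma)+O(|\zeta|^3).$$
This holds for both signs of $\zeta$. Since $\Sigma\succeq I$,
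$$\nabla^2J(\theta)[pv_0^\top,pv_0^\top]\le-2(y^\top S^{-1}y)\|\Phi^\top Pp\|^2\le-4\gamma$$
for a constant $\gamma\in(0,1]$ that remains valid when $c_*$ decreases. Replacing $v_0$ by $v$ changes the left side by at most $Cc_*$. Decrease $c_*$ until $Cc_*\le\gamma$. ∎

### B.3 Proof of Proposition 1

Write $M=M(\theta_t)$. The LL property and (9) give $\|\Delta_tM\|\le C\varepsilon_t$. We also have
$$J(\theta_t)-J(\theta_*)\le C\|\Delta_tM\|+C\|\Delta_t\|^2.\tag{20}$$
Indeed, if $\|\Delta_t\|\le r$, the segment from $\theta_t$ to $\theta_*$ lies in $\Theta_r$, and (20) follows from Taylor's formula at $\theta_t$ and (4). Otherwise it follows from the boundedness of $J$.

If $V\succeq\gamma aI$, the LL property gives $\|\Delta_t\|^2\le C\varepsilon_t$. Then (20) gives the UL property.

Otherwise, choose a unit vector $v$ with $v^\top Vv<\gamma a$. Then $\|M^\top v\|^2\le\omega_t^2\,v^\top Vv\le a\omega_t^2$. If $\varepsilon_t$ is below a small constant $c_0<1$, both hypotheses of Lemma 3 hold, and $U=pv^\top$ satisfies (12). If $\varepsilon_t\ge c_0$, the UL property follows from the boundedness of $J$. ∎

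### B.4 Proof of Proposition 2

We first show that the iteration leaves a ball of constant radius, by coupling two trajectories as in [12]. We then use the cubic term to show that it cannot return to a smaller ball. Gradient descent with a cubic term was analyzed for quadratic objectives in [6].

Use the coordinates $Y=DH^{1/2}\in\mathbb R^{nd}$ and put $\tilde g(Y)=g(D)$. Then $Y_{k+1}=Y_k-\nabla\tilde g(Y_k)$, and $Y_0$ is uniform in the ball of radius $\sigma$. By Lemma 2 and its proof, $\|Y_k\|\le C$, and $\|\nabla^2\tilde g\|_2\le1$ wherever $\|D\|\le r$.

**Step 1: Leaving.** Let $\mathcal A=I-\nabla^2\tilde g(0)$, so that $0\preceq\mathcal A\preceq2I$. In a saddle epoch, $\nabla^2g(0)[U,U]\le-\gamma$ and $\|U\|_H^2\le1/s+1$. The top eigenvalue of $\mathcal A$ is therefore at least $1+4\gamma_1$, where $4\gamma_1=\gamma/(1/s+1)$.

There are at most $nd$ eigenvalues. So some $\chi\in[1+\gamma_1,1+3\gamma_1]$ is at distance at least $\zeta=\gamma_1/(2nd)$ from all of them. Define $q(Z)=\langle Z,(\mathcal A-\chi I)Z\rangle$. Then
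$$q(\mathcal AZ)-\chi^2q(Z)=\langle Z,(\mathcal A-\chi I)^2(\mathcal A+\chi I)Z\rangle\ge\zeta^2\|Z\|^2.\tag{21}$$

On the convex region $\|D\|\le r_0$, where $r_0\le r$, the Hessian of $\tilde g$ differs from its value at $0$ by at most $(G_3+2\kappa)r_0$. Here we used $H\succeq I$.

Suppose two trajectories stay in this region for all $k\le k_0$. Their difference obeys $Z_{k+1}=\mathcal A_kZ_k$ with $\|\mathcal A_k-\mathcal A\|_2\le Cr_0$. For a small constant $r_0$, (21) then gives $q(Z_{k+1})\ge\chi^2q(Z_k)$. If $Z_0$ is parallel to a fixed top eigenvector of $\mathcal A$, it follows that
$$C\ge q(Z_{k_0})\ge(1+\gamma_1)^{2k_0}\gamma_1\|Z_0\|^2.$$
So the starting points that stay in the region meet each line in this direction in a set of diameter at most $C(1+\gamma_1)^{-k_0}$. By Fubini's theorem, they have probability at most $C(1+\gamma_1)^{-k_0}/\sigma$.

**Step 2: Not returning.** Outside this event, $\|D_j\|>r_0$ for some $j\le k_0$. Let $\Lambda=g(D_0)-g(D_{k_0+1})\ge0$. By (10), $\|\nabla\tilde g(Y_k)\|\le\sqrt{2\Lambda}$ for $k\le k_0$. Hence also $\|\nabla\tilde g(0)\|\le\sqrt{2\Lambda}+\sigma$.

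Apply the trapezoid rule to the derivative of $y\mapsto g(yD_j)$ on $[0,1]$. The rule is exact for the quadratic term. The error is at most $G_3\|D_j\|^3/12$ for $J$, and it equals $-\kappa\|D_j\|^3/6$ for the cubic term. Since $\kappa\ge G_3$,
$$g(D_j)-g(0)\le\tfrac12\langle\nabla\tilde g(0)+\nabla\tilde g(Y_j),Y_j\rangle-\frac{\kappa r_0^3}{12}\le C(\sqrt\Lambda+\sigma)-\frac{\kappa r_0^3}{12}.$$
For $k>k_0$, the value $g(D_k)$ is at most both $g(D_j)$ and $g(D_0)-\Lambda$. Thus
$$g(D_k)-g(0)\le C\sigma+\min\Big\{-\Lambda,\ C\sqrt\Lambda-\frac{\kappa r_0^3}{12}\Big\}\le C\sigma-c.$$
On the other hand, $g(D_k)\ge g(0)-G_1\|D_k\|$. For $\sigma$ below a small constant $\sigma_0$, these bounds give $\|D_k\|\ge c_1$. ∎

### B.5 Proof of Theorem 2

Every epoch starting before $T$ has $\log(1/\sigma)\le C\ell$. Choose $k_0\le C\ell$ so that the failure probability in Proposition 2 is at most $\delta/(2T)$. Condition on the data at each refresh and take a union bound. With probability at least $1-\delta/2$, the conclusion of Proposition 2 holds in every saddle epoch that starts before $T$ and has $\sigma\le\sigma_0$.

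For $t$ in block $k$ of its epoch, set $\eta_t=1$ if $k\le k_0$ or $\sigma>\sigma_0$. Otherwise set $\eta_t=\xi_k/2$. This is a slack, since $\xi_k\le2$ and $P$ is bounded and uniformly Lipschitz on the balls of radius $r$ centered in $\Theta$.

*LL property.* Since $L_\tau(\hat\theta)\le L_\tau(\theta_*)$, (8) gives $\|\hat\theta-\theta_*\|_V^2\le4\beta$. Hence
$$\|\Delta_t\|_V^2\le8\beta+2\|D_k\|_V^2.$$
For $k\ge1$, use (11) and $\xi_k\le2\eta_t$. For $k=0$, use $\|D_0\|_V^2\le a$ and $\eta_t=1$.

*UL property.* It holds whenever $\varepsilon_t\ge c$, because $J$ is bounded. So we may assume $k>k_0$ and $\sigma\le\sigma_0$. By Proposition 1, we may also assume (12).

If $G_3\|D_k\|\le\gamma$, then $\nabla^2J(\hat\theta)[U,U]\le-2\gamma$. The epoch is then a saddle epoch, so $\|D_k\|\ge c_1$. In either case $\|D_k\|\ge\min\{c_1,\gamma/G_3\}$. Now (11) gives $\varepsilon_t\ge c$, as required.

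*Conclusion.* Apply Theorem 1 with $\delta/2$. It gives $N\le C\ell$ epochs. By Lemma 2 and the Cauchy–Schwarz inequality, the times with $\eta_t=\xi_k/2$ contribute at most $C\sqrt{TN}$ to $\sum\eta_t$. At most $hN(k_0+1)$ times have $k\le k_0$. Finally, $\sigma>\sigma_0$ forces $\bar a_t\le C$ and hence $t\le C$. Thus
$$\sum\eta_t\le C\big(\sqrt{T\ell}+\ell^2\big),$$
which gives the stated regret bound.

With anytime weights, SDA depends on neither $T$ nor $\delta$. Taking $\delta=T^{-2}$ and applying the Borel–Cantelli lemma proves the last claim. ∎

## C Proof of Section 4.3

### C.1 Proof of Theorem 3

Take $\eta_t=1$ at refreshes and $\eta_t=0$ elsewhere. This is a slack, and $\sum\eta_t$ is the number of epochs. By Theorem 1, it suffices to verify the two properties. Let $\theta$ be the model chosen at a refresh $\tau$, and write $\Delta=\theta_*-\theta$ and $M=M(\theta)$.

**Global minimizers.** Comparing the values of (5) at $\theta$ and $\theta_*$, and using (8), gives
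$$\tfrac14\|\Delta\|_V^2+a\big(J(\theta)-J(\theta_*)\big)\le\beta.\tag{22}$$
The UL property follows at once. For the LL property, we claim that
$$J(\theta_*)-J(\theta)\le C\|\Delta M\|.\tag{23}$$
On the true plant, the gain $K(\theta)$ has closed loop $\Phi'=\Phi+\Delta M$. If $\|\Delta M\|$ is below a small constant, then $\|(\Phi')^h\|_2\le(1+\rho)/2$. The gain is then stabilizing, and its true cost is
$$\sum_{i\ge0}\operatorname{tr}\big(((\Phi')^i)^\top(Q+K^\top RK)(\Phi')^i\big).$$
This series is uniformly Lipschitz in $\Phi'$ near $\Phi$, and it equals $J(\theta)$ at $\Phi'=\Phi$. It is also at least $J(\theta_*)$, which proves (23) in this case. For larger $\|\Delta M\|$, (23) follows from the boundedness of $J$.

Insert (23) into (22) and apply (9) with a small constant $\zeta$. This gives the LL property and proves (a).

**Second-order stationary points.** Take the inner product of $\nabla L_\tau(\theta)+a\nabla J(\theta)=0$ with $\Delta$. By (4),
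$$\|\Delta\|_V^2=\langle\nabla L_\tau(\theta_*),\Delta\rangle+a\langle\nabla J(\theta),\Delta\rangle\le\tfrac12\beta+\tfrac12\|\Delta\|_V^2+Ca\|\Delta M\|.$$
Again (9) gives the LL property.

The Hessian condition says that $\|U\|_V^2+a\nabla^2J(\theta)[U,U]\ge0$ for every $U$. This excludes (12), so Proposition 1 gives the UL property. Both properties hold in every epoch, whichever kind of point is chosen there. This proves (b). ∎
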